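\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{A Simple Proof of Asymptotic Normality for\\ Differentially Private Linear Regression on Binned Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for a differentially private (DP) regression must reflect both sampling error and privacy noise. Lin, Slavkovi\'c and Bhoomireddy obtain such intervals from noisy sums over $K$ bins, and justify them by an asymptotic normality theorem. We give an elementary proof by conditioning on the privacy noise. The score is then exactly Gaussian, and a one-line identity bounds the fluctuations of its mean and covariance whatever the bin sizes. The normal limit follows with no Lindeberg condition and no upper or lower bound on the counts. The same identity handles the sandwich covariance estimator. The original statement needs two corrections. A factor $K$ is missing from the displayed estimator, and the covariance claim is false when one bin dominates. We prove that claim under a necessary and sufficient condition, and hence in every case where it is true.
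\end{abstract}

\section{Introduction}

Analysts who fit a linear regression to confidential data usually need standard errors as well as coefficients. Under differential privacy (DP) they see only perturbed statistics, and the perturbation changes both the center and the spread of the least squares estimator. The BinAgg method of \citet{lin2025} groups the records into $K$ bins, perturbs the count and the sums in each bin, and fits a bias-corrected weighted regression. Its main statistical guarantee, Theorem~2 of that paper, states that the estimator is asymptotically normal and that a sandwich formula consistently estimates its covariance.

The difficulty is that the bins change with the sample size and may be very unequal. The original proof writes the estimation error in terms of independent bin scores. It then invokes the central limit theorem (CLT) on the ground that the scores have finite variances, and asserts that the sandwich estimator is consistent. For non-identically distributed summands, finite variances do not suffice. The usual remedy is to verify Lindeberg's condition, but that condition can fail under the theorem's hypotheses (Section~\ref{sec:dominant}).

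We avoid applying a CLT to the scores. The only part of a score that grows with the bin count comes from the regression error, which is already Gaussian. After conditioning on the privacy noise, all that remains is to sum independent terms with uniformly bounded moments.

\paragraph{Main Contributions.}
(1) We prove the normal limit from one identity, Lyapunov's theorem and Chebyshev's inequality; see Theorem~\ref{thm:main}(i). The argument needs no truncation, no expansion of the reciprocal noisy counts and no separate treatment of large bins. It also removes the assumed lower bound on the counts.
(2) From the same identity we prove consistency of the sandwich estimator and validity of the confidence intervals (CIs) when no bin dominates; see Theorem~\ref{thm:main}(ii).
(3) We show that our two departures from the printed statement are forced; see Proposition~\ref{prop:sharp} and Section~\ref{sec:examples}. The proof of Theorem~\ref{thm:main} does not use this third part.

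\subsection{Related Work}

The only earlier argument we know for this theorem is that of \citet{lin2025}. We keep its two algebraic observations, that the score is centered and that it is affine in the parameter, and we rederive both.

Subtracting a known noise covariance from a Gram matrix is the classical correction for measurement error \citep{fuller1987}, which \citet{evans2023} apply to DP releases. \citet{martsynyuk2007} proves Studentized limit theorems for errors-in-variables regression by way of Lindeberg's condition. Her results allow non-Gaussian errors, but assume that the errors are identically distributed and that each design point is negligible.

Our treatment of the sandwich estimator follows the familiar pattern of \citet{white1980}: prove a law of large numbers at the true parameter, then bound the effect of estimating it. Negligibility conditions are also standard for clustered data \citep{hansen2019}, where large clusters are known to obstruct variance estimation \citep{kojevnikov2023}. Conditioning to obtain a Gaussian mixture is likewise a standard device. What we add is the observation that identity~\eqref{eq:key} makes it work uniformly over all bin counts.

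\section{Preliminaries}

All quantities may depend on $K$, limits are taken as $K\to\infty$, and $|\cdot|$ is the Euclidean or Frobenius norm. Besides the usual $O_p$ and $o_p$, we use the following notation.

\begin{definition}[Moment order]
For deterministic $a_k>0$, write $Y_k=\cO(a_k)$ if $\sup_{K}\max_{k\le K}\E|Y_k/a_k|^p<\infty$ for every $p\ge1$.
\end{definition}

By the Minkowski and H\"older inequalities, these bounds can be added and multiplied, with no independence required. We use two textbook facts.

\begin{proposition}[Chebyshev]\label{prop:cheb}
If $Y_1,\dots,Y_K$ are independent and each $Y_k$ differs from a deterministic quantity by $\cO(a_k)$, then
\[
\frac1K\sum_k(Y_k-\E Y_k)=O_p\Big(\frac1K\Big(\sum_k a_k^2\Big)^{1/2}\Big).
\]
\end{proposition}

\begin{proposition}[Lyapunov; a special case of Proposition 2.27 in \citealp{vaart1998}]\label{prop:lyap}
If $Y_1,\dots,Y_K$ are independent centered vectors, $Y_k=\cO(1)$, and $K^{-1}\sum_k\Var(Y_k)\to G$, then $K^{-1/2}\sum_kY_k\xrightarrow{d}\cN(0,G)$. The matrix $G$ may be singular.
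\end{proposition}

\section{Methodology}\label{sec:meth}

This section restates the model and estimator of \citet{lin2025}.

\subsection{Binned Model and Privacy Noise}

The data satisfy $y=X\beta+e$ with $e\sim\cN(0,\sigma^2I_n)$. The dimension $d$, the vector $\beta$ and $\sigma>0$ are fixed, and the rows of $X$ lie in a fixed bounded domain. The domain is partitioned into boxes using only $X$ and independent randomness. Bin $k$ has count $c_k$, covariate sum $s_k$ and response sum $s_k^\top\beta+\eta_k$, where $\eta_k\sim\cN(0,\sigma^2c_k)$. Put $\bar x_k=s_k/c_k$, with $\bar x_k=0$ for an empty bin.

The mechanism computes $\tilde c_k=\operatorname{round}(c_k+\xi_k)$ with $\xi_k\sim\cN(0,\mu_c^{-2})$, and retains the bins with $\tilde c_k\ge2$. For these bins, labeled $1,\dots,K$, it releases
\[
\tilde c_k=c_k+\delta_k,\qquad
\tilde s_k=s_k+u_k,\qquad
\tilde t_k=s_k^\top\beta+\eta_k+v_k .
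\]
Here $u_k\sim\cN(0,D_k)$ and $v_k\sim\cN(0,B_y^2/\mu_t^2)$. The covariance is $D_k=\operatorname{diag}(\Delta_{k1}^2,\dots,\Delta_{kd}^2)/\mu_s^2$, where $\Delta_{ki}$ is the supremum of $|x_i|$ over the bin. All noises are drawn independently. As in the original theorem, the response bound $B_y$ enters only as a noise scale. We understand the hypothesis of finite noise variances as a bound uniform in $k$ and $K$. This is automatic when $B_y$ and the budgets $\mu_c,\mu_s,\mu_t$ are fixed.

Like the original proof, we treat $K,c_k,s_k,D_k$ as deterministic and the weights $\tilde w_k=1/\tilde c_k\le1/2$ as random. Formally, we condition on $X$, the partition and the set of retained bins. Retention is decided bin by bin, so all the variables $\delta_k,u_k,v_k,\eta_k$ remain mutually independent. Moreover,
\begin{equation}\label{eq:basic}
\bar x_k,\ \tilde w_k,\ D_k,\ u_k,\ v_k,\ \delta_k\quad\text{are all }\cO(1).
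\end{equation}
Only $\delta_k$ needs comment. We have $|\delta_k|\le|\xi_k|+1/2$, and retention means $\xi_k\ge3/2-c_k$. If $c_k\ge2$, this event has probability at least $1/2$, so conditioning on it at most doubles absolute moments. If $c_k\le1$, the threshold is $1/2$ or $3/2$, and the conditional probability of overshooting it by more than $x\ge0$ is at most $e^{-\mu_c^2x^2/2}$.

\subsection{Bias-Corrected Estimator}

Define
\[
A_k=\tilde w_k(\tilde s_k\tilde s_k^\top-D_k),\qquad
\widetilde M=\frac1K\sum_kA_k,\qquad
\tilde\beta=\widetilde M^{-1}\frac1K\sum_k\tilde w_k\tilde s_k\tilde t_k .
\]
Our hypotheses make $\widetilde M$ invertible with probability tending to one, so definitions on the remaining event do not matter. The score of bin $k$ is
\[
Q_k(b)=\tilde w_k\tilde s_k(\tilde t_k-\tilde s_k^\top b)+\tilde w_kD_kb
=\tilde w_k\tilde s_k\tilde t_k-A_kb .
\]
Write $Q_k=Q_k(\beta)$, $\widetilde Q_k=Q_k(\tilde\beta)$, $H_k=\Var(Q_k)$ and $T=K^{-1/2}\sum_kQ_k$. Directly from the definitions,
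\begin{equation}\label{eq:linear}
\sqrt K(\tilde\beta-\beta)=\widetilde M^{-1}T,\qquad
\widetilde Q_k=Q_k-A_k(\tilde\beta-\beta).
\end{equation}
The sandwich estimator is
\[
\widetilde\Sigma=\frac1K\widetilde M^{-1}\widetilde H\widetilde M^{-1},\qquad
\widetilde H=\frac1{K-d}\sum_k\widetilde Q_k\widetilde Q_k^\top .
\]

\paragraph{Remark on Normalization.}
Let $\widetilde D=K^{-1}\sum_k\tilde w_kD_k$. The estimator above subtracts $K\widetilde D$ from $\sum_k\tilde w_k\tilde s_k\tilde s_k^\top$. It solves $\sum_kQ_k(b)=0$, and so is the estimator analyzed in the original proof. The original statement subtracts $\widetilde D$ instead. We take this to be a misprint, since that version is inconsistent (Section~\ref{sec:misprint}).

\section{Theoretical Results}

We first address privacy and then turn to inference. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Privacy Guarantees}

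The estimators $\tilde\beta$ and $\widetilde\Sigma$ are functions of the released bins and the triples $(\tilde c_k,\tilde s_k,\tilde t_k)$. By post-processing \citep{dong2022}, they and the resulting CIs inherit the privacy guarantee of that release. This is the only privacy assertion in the normality theorem.

When accounting for the release itself, note that one record shifts $D_k^{-1/2}\tilde s_k$ by a vector of length up to $\sqrt d\,\mu_s$. Making the covariate sums $\mu_s$-Gaussian DP therefore requires covariance $dD_k$ in place of $D_k$. Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} hold for either calibration.

\subsection{Statistical Inference}

\begin{theorem}[Asymptotic Normality]\label{thm:main}
In the setting of Section~\ref{sec:meth}, suppose that $\widetilde M\xrightarrow{p}M$ for a nonsingular matrix $M$, and that $H=\lim K^{-1}\sum_kH_k$ exists.
\begin{enumerate}
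\item[(i)] With no restriction on the counts,
\[
\sqrt K(\tilde\beta-\beta)\xrightarrow{d}\cN(0,M^{-1}HM^{-1}).
\]
\item[(ii)] If no bin dominates, in the sense that
\begin{equation}\label{eq:neg}
\max_{k\le K}c_k|\bar x_k|^2=o(K),
\end{equation}
then $K\widetilde\Sigma\xrightarrow{p}M^{-1}HM^{-1}$. This limit is positive definite, and each interval $\tilde\beta_j\pm z_{\alpha/2}\,\widetilde\Sigma_{jj}^{1/2}$ covers $\beta_j$ with probability tending to $1-\alpha$. Here $z_{\alpha/2}$ is the upper $\alpha/2$ standard normal quantile.
\end{enumerate}
\end{theorem}

Condition~\eqref{eq:neg} holds, for instance, if $\max_kc_k=o(K)$. It is absent from the original statement, but including it loses nothing.

\begin{proposition}[Sharpness]\label{prop:sharp}
Under the hypotheses on $\widetilde M$ and $H$ in Theorem~\ref{thm:main}, each of the following implies \eqref{eq:neg}:
\begin{enumerate}
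\item[(a)] the bins are the first $K$ terms of one sequence, so that $c_k$, $s_k$ and the noise laws do not depend on $K$;
\item[(b)] $K\widetilde\Sigma\xrightarrow{p}M^{-1}HM^{-1}$.
\end{enumerate}
\end{proposition}

If the original theorem is read as concerning a single sequence of bins, then by (a) all its conclusions follow with no added condition. If the bins may change with $K$, then by (b) its covariance claim is true exactly when \eqref{eq:neg} holds.

\section{Examples}\label{sec:examples}

Both examples have $d=1$ and fixed $B_y$ and budgets. They use the bounds \eqref{eq:key}--\eqref{eq:score} from the appendix.

\subsection{A Dominant Bin}\label{sec:dominant}

Let the first bin be $(1/K,2)$, holding $K$ records at $x=1$. Divide $(0,1/K)$ into $K-1$ further bins with $K$ records each. Then $A_1=K+\cO(1)$ and $H_1=\sigma^2K+O(1)$. For $k\ge2$, the quantities $\bar x_k$, $u_k$ and $D_k^{1/2}$ are $\cO(K^{-1})$, and so is $\tilde w_k\tilde s_k$ by \eqref{eq:key}. Hence $A_k=\cO(K^{-1})$ and $Q_k=\cO(K^{-1/2})$. All the original hypotheses hold, with $M=1$ and $H=\sigma^2$. Lindeberg's condition fails because $H_1/K\to\sigma^2$, yet Theorem~\ref{thm:main}(i) gives $\sqrt K(\tilde\beta-\beta)\xrightarrow{d}\cN(0,\sigma^2)$.

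Since the $Q_k$ are independent and centered, \eqref{eq:linear} shows that $\sum_{k\ge2}\widetilde Q_k$ and $\sum_{k\ge2}\widetilde Q_k^2$ are both $O_p(1)$. The fitted scores sum to zero, so $\widetilde Q_1=O_p(1)$ as well. Thus $\widetilde H\xrightarrow{p}0\ne H$, and the coverage of the CI tends to zero.

\subsection{The Printed Normalization}\label{sec:misprint}

Let the retained bins be $K$ equal subintervals of $(1,2)$, each with two records at its midpoint. The weights are identically distributed, with mean $\omega>0$ say. Proposition~\ref{prop:cheb} and convergence of Riemann sums show that $H$ exists, that $M=28\omega/3$, and that $\widetilde D\xrightarrow{p}M/(4\mu_s^2)$. The estimator that subtracts only $\widetilde D$ equals
\[
\frac{\widetilde M\tilde\beta}{\widetilde M+(1-1/K)\widetilde D}
\xrightarrow{p}\frac{4\mu_s^2}{1+4\mu_s^2}\,\beta ,
\]
so it is inconsistent whenever $\beta\ne0$.

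\section{Discussion}

Unequal bins do not affect the normal limit of the BinAgg estimator, but a dominant bin invalidates its sandwich covariance. Proposition~\ref{prop:sharp} concerns the whole matrix. The interval for a particular coordinate may remain valid when \eqref{eq:neg} fails, and we do not characterize when it does.

The proof uses the Gaussian law of the regression errors, which is part of the original model. From the privacy noise it needs only independence, the bounds \eqref{eq:basic}, and the moments $\E u_k=0$, $\E v_k=0$ and $\Var(u_k)=D_k$. It therefore also covers Laplace perturbation of the sums.

\begin{thebibliography}{9}

\bibitem[Dong et~al.(2022)]{dong2022}
Dong, J., Roth, A. and Su, W.~J. (2022). Gaussian differential privacy. \emph{Journal of the Royal Statistical Society, Series B} 84, 3--37.

\bibitem[Evans and King(2023)]{evans2023}
Evans, G. and King, G. (2023). Statistically valid inferences from differentially private data releases, with application to the Facebook URLs dataset. \emph{Political Analysis} 31, 1--21.

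\bibitem[Fuller(1987)]{fuller1987}
Fuller, W.~A. (1987). \emph{Measurement Error Models}. Wiley.

\bibitem[Hansen and Lee(2019)]{hansen2019}
Hansen, B.~E. and Lee, S. (2019). Asymptotic theory for clustered samples. \emph{Journal of Econometrics} 210, 268--290.

\bibitem[Kojevnikov and Song(2023)]{kojevnikov2023}
Kojevnikov, D. and Song, K. (2023). Some impossibility results for inference with cluster dependence with large clusters. \emph{Journal of Econometrics} 237. arXiv:2109.03971.

\bibitem[Lin et~al.(2025)]{lin2025}
Lin, S., Slavkovi\'c, A. and Bhoomireddy, D.~R. (2025). Differentially private linear regression and synthetic data generation with statistical guarantees. arXiv:2510.16974.

\bibitem[Martsynyuk(2007)]{martsynyuk2007}
Martsynyuk, Yu.~V. (2007). New multivariate central limit theorems in linear structural and functional error-in-variables models. \emph{Electronic Journal of Statistics} 1, 347--380.

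\bibitem[van~der Vaart(1998)]{vaart1998}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[White(1980)]{white1980}
White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica} 48, 817--838.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(i)}]
Let $z_k=\tilde w_k\tilde s_k$ be the noisy bin mean. Rearranging $(c_k+\delta_k)z_k=c_k\bar x_k+u_k$ in two ways and using \eqref{eq:basic}, we obtain
\begin{equation}\label{eq:key}
z_k=\bar x_k+\tilde w_k(u_k-\delta_k\bar x_k)=\cO(1),\qquad
c_k(z_k-\bar x_k)=u_k-\delta_kz_k=\cO(1).
\end{equation}
Put $P_k=c_k\bar x_k\bar x_k^\top$, which is deterministic. Replacing $z_k$ by $\bar x_k$ one factor at a time gives
\begin{equation}\label{eq:gram}
c_kz_kz_k^\top=P_k+\cO(1),\qquad
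A_k=(c_k+\delta_k)z_kz_k^\top-\tilde w_kD_k=P_k+\cO(1).
\end{equation}
Next, separate the regression error from the rest of the score:
\begin{equation}\label{eq:score}
Q_k=z_k\eta_k+m_k,\qquad
m_k=z_k(v_k-u_k^\top\beta)+\tilde w_kD_k\beta=\cO(1).
\end{equation}
We have $\E m_k=0$, because $\tilde w_k$ is independent of $(u_k,v_k)$ and $\E[\tilde s_k(v_k-u_k^\top\beta)]=-D_k\beta$.

Given the privacy noise, only the Gaussian variables $\eta_k$ are random. Hence
\[
T\overset{d}{=}m+V^{1/2}Z,\qquad
m=\frac1{\sqrt K}\sum_km_k,\qquad
V=\frac{\sigma^2}{K}\sum_kc_kz_kz_k^\top,
\]
where $Z\sim\cN(0,I_d)$ is independent of $(m,V)$. In particular, $\Var(m)+\E V=\Var(T)\to H$. Both summands are positive semidefinite, so every subsequence has a further subsequence along which $\Var(m)\to G$ and $\E V\to H-G$ for some $G$. Along it, $m\xrightarrow{d}\cN(0,G)$ by \eqref{eq:score} and Proposition~\ref{prop:lyap}, and $V\xrightarrow{p}H-G$ by \eqref{eq:gram} and Proposition~\ref{prop:cheb}. Thus $T\xrightarrow{d}\cN(0,H)$. This limit does not depend on the subsequence, so it holds for the whole sequence. Now apply \eqref{eq:linear} and Slutsky's theorem.
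\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(ii)}]
Let $h_k=1+\tr P_k$ and $\rho=\max_kh_k/K$, so that \eqref{eq:neg} says $\rho\to0$. By \eqref{eq:gram} and \eqref{eq:score}, both $A_k$ and $|Q_k|^2$ are $\cO(h_k)$. Also $K^{-1}\sum_kh_k=\tr\widetilde M+O_p(1)$ is deterministic and bounded in probability, so it is at most a constant $C$. It follows that
\[
\rho\le C,\qquad K^{-2}\sum_kh_k^2\le C\rho,\qquad K^{-3/2}\sum_kh_k^{3/2}\le C\sqrt\rho .
\]
Proposition~\ref{prop:cheb} gives $K^{-1}\sum_k(Q_kQ_k^\top-H_k)=O_p(\sqrt\rho)$. By \eqref{eq:linear}, part (i) and Markov's inequality,
\[
\frac1K\sum_k\big|\widetilde Q_k\widetilde Q_k^\top-Q_kQ_k^\top\big|
\le\frac{2|\tilde\beta-\beta|}{K}\sum_k|Q_k||A_k|
+\frac{|\tilde\beta-\beta|^2}{K}\sum_k|A_k|^2
=O_p(\sqrt\rho+\rho).
\]
Together these yield
\begin{equation}\label{eq:sandwich}
\frac1K\sum_k\big(\widetilde Q_k\widetilde Q_k^\top-H_k\big)=O_p(\sqrt\rho).
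\end{equation}
Under \eqref{eq:neg}, therefore, $\widetilde H\xrightarrow{p}H$ and $K\widetilde\Sigma\xrightarrow{p}M^{-1}HM^{-1}$.

Coverage follows from Slutsky's theorem once we know that $H\succ0$. By \eqref{eq:gram} and Proposition~\ref{prop:cheb}, $\widetilde M-\E\widetilde M\xrightarrow{p}0$. Hence
\begin{equation}\label{eq:mean}
\frac1K\sum_k\E A_k\to M,\qquad \E A_k=(\E\tilde w_k)s_ks_k^\top\succeq0,
\end{equation}
and the nonsingular matrix $M$ is positive definite. For $c_k\ge1$, Jensen's inequality gives $c_k\E\tilde w_k\ge1/(1+\E|\delta_k|)\ge\kappa$ for a constant $\kappa>0$. Since $\E z_k=(\E\tilde w_k)s_k$, we get from \eqref{eq:score} that
\[
H_k\succeq\sigma^2c_k\E[z_kz_k^\top]\succeq\sigma^2c_k(\E z_k)(\E z_k)^\top\succeq\kappa\sigma^2\,\E A_k .
\]
For an empty bin $\E A_k=0$, so the same bound holds. Averaging gives $H\succeq\kappa\sigma^2M\succ0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sharp}}]
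We keep the notation above. Neither \eqref{eq:sandwich} nor \eqref{eq:mean} used condition~\eqref{eq:neg}.

(a) We use a standard observation, found for example in Remark~2.2 of \citet{martsynyuk2007}. By \eqref{eq:mean}, the averages of the fixed nonnegative sequence $a_k=\tr\E A_k$ converge. Hence $a_K/K\to0$, and so $\max_{k\le K}a_k=o(K)$. Finally, $h_k=a_k+O(1)$ by \eqref{eq:gram}.

(b) The hypothesis gives $\widetilde H\xrightarrow{p}H$. Suppose that $\rho\ge\lambda>0$ along a subsequence. For $0<\epsilon<\lambda$, put
\[
J=\{k:h_k>\epsilon K\},\qquad R=\frac1K\sum_{k\in J}|\widetilde Q_k|^2,
\]
so that $1\le|J|\le C/\epsilon$. The bounds leading to \eqref{eq:sandwich} are termwise. They therefore bound the corresponding sum over $k\notin J$ by $O_p(\sqrt\epsilon)$, with constants independent of $\epsilon$. Subtracting that sum from the full one and taking traces gives
\[
R=\frac1K\sum_{k\in J}\tr H_k+O_p(\sqrt\epsilon)+o_p(1).
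\]
By \eqref{eq:gram} and \eqref{eq:score}, $H_k=\sigma^2P_k+O(1)$, so the first term is at least $\sigma^2\lambda-o(1)$. We can thus fix $\epsilon$ so small that
\begin{equation}\label{eq:lower}
\mathbb P(R\ge\sigma^2\lambda/2)\ge1/2\quad\text{for all large $K$ in the subsequence.}
\end{equation}

Pass to a further subsequence and relabel the bins so that $J=\{1,\dots,r\}$ is fixed and $P_k/K$ converges for each $k\le r$. Then $H_k/K$ converges, and $A_k/K$ converges in probability to a constant. The proof of Theorem~\ref{thm:main}(i) applies unchanged to the normalized score sum over any set of bins, provided its variance converges. So the independent vectors
\[
K^{-1/2}Q_1,\ \dots,\ K^{-1/2}Q_r,\qquad K^{-1/2}\sum_{k>r}Q_k
\]
have centered Gaussian limits. Their sum is $T$, and $K^{-1/2}\widetilde Q_k=K^{-1/2}Q_k-(A_k/K)\widetilde M^{-1}T$ by \eqref{eq:linear}. Hence $(K^{-1/2}\widetilde Q_k)_{k\le r}$ converges in distribution to a centered Gaussian vector $N$, and $R\xrightarrow{d}|N|^2$. But $R\le\tr\widetilde H\xrightarrow{p}\tr H$, so $N$ is bounded. A bounded centered Gaussian vector is zero, which contradicts \eqref{eq:lower}.
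\end{proof}

\end{document}
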